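# Learning Provably Accelerates Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Learn to Optimize (L2O) trains a neural network (NN) to choose the step sizes of $T$ unrolled steps of Gradient Descent (GD). For the Math-L2O model on least squares, Song, Lin and Xu state that training an over-parameterized NN drives the loss to zero linearly, with constants exponential in $T$. We show that this statement fails as written, because the model caps its step sizes, and we replace it with stronger guarantees.

For over-parameterized NNs we prove linear rates that do not degrade with $T$. They hold for the unchanged model when its last step can reach zero loss, and for smooth Polyak–Łojasiewicz objectives once the cap is removed.

Our main result needs no over-parameterization. An uncapped NN of width $T$ that reads the step index converges linearly, from a start next to GD, to the loss of $T$ conjugate gradient steps. Training time is polynomial in $T$ and one spectral constant of the data, uniformly in the condition number. The learned optimizer is also accelerated on unseen problems.

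## 1 Introduction

L2O replaces hand-tuned parts of an iterative solver with trained ones. In the unrolling approach [3], a fixed number of solver steps forms a network, and the final objective value serves as its training loss. Math-L2O [2] keeps the GD update and lets a coordinate-wise NN supply the step sizes.

Song, Lin and Xu [1] analyze its training with the last-layer argument of Nguyen [4]. For $N$ least-squares problems of dimension $d$ and a layer of width at least $Nd$, their Theorem 4.3 asserts linear convergence to zero loss. Its contraction gap carries a factor exponentially small in $T$, and the accompanying learning-rate bound contains the factor $T^{-3T-6}$. They leave open under-parameterized networks, momentum, other objectives and guarantees at inference.

Other training guarantees concern related models. Shah et al. [5] treat over-parameterized unfolded ISTA and ADMM networks. Wang et al. [6] learn one constant step size and prove sublinear convergence when the logarithm of the loss is minimized.

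For time-varying steps, the best schedule is classical. It comes from Chebyshev polynomials in the worst case [8] and from orthogonal polynomials on average [9]. Takabe and Wadayama [7] observe numerically that trained schedules resemble Chebyshev steps. Most recently, Cai and Cao [10] prove that a linear transformer learns heavy-ball acceleration. They use population gradient flow, Gaussian data of aspect ratio at most $0.1$, a horizon $T=\Theta((\log d)^{1/4})$, and time polynomial in the inverse accuracy. We know of no earlier global linear rate for learning an optimal step-size schedule at general horizon and condition number.

There are two obstacles. First, the NN feeds on its own earlier outputs, so perturbation bounds grow exponentially in $T$. Second, acceleration takes the step sizes far from those of GD. The tangent kernel then changes substantially, and it is singular whenever two scalar steps coincide.

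We remove the first obstacle through the initialization. For the second, we use an exact identity: the off-diagonal kernel entries are divided differences of the training gradient. It implies that nearby step sizes repel each other, and that the kernel is well conditioned wherever the gradient is small. We obtain the following results.

1. **A counterexample.** The hypotheses of [1, Theorem 4.3] can hold while no weights give a loss near zero (Proposition 3.1). A correct theorem must restrict the problems or lift the cap.
2. **Horizon-free rates.** Without the cap, each training iteration contracts the optimality gap by $1-3/(4\kappa)$, where $\kappa$ is the condition number (Theorem 4.3). With the cap, we prove a linear rate under a reachability condition (Theorem 4.4), which wide Gaussian problems satisfy uniformly in $T$ and $N$. Both results train all layers and allow Nesterov momentum.
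3. **Acceleration without over-parameterization.** With the cap lifted and the step index as an extra input, width $T$ suffices for linear convergence to the conjugate gradient loss (Theorem 4.7).
4. **Inference guarantees.** The optimizer of Theorem 4.7 is accelerated on new problems. A dimension-free number of samples makes it nearly optimal on average among step-size schedules (Section 6).

## 2 Preliminary

This section defines the problems and the model, and then rescales the training updates. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\odot$ for the entrywise product, and $\mathcal D(a)$ for the diagonal matrix with diagonal $a$.

### 2.1 Definitions

The training problems are $f_j(x)=\frac12\|M_jx-y_j\|^2$, $j\in[N]$, with $M_j\in\mathbb R^{b\times d}$ and $d>b$. Stacking them gives a block-diagonal matrix $M$ and an objective on $\mathbb R^n$, $n=Nd$:
$$F(X)=\tfrac12\|MX-Y\|^2,\qquad 0\prec\beta_0I\preceq MM^\top\preceq\beta I,\qquad \kappa=\beta/\beta_0. \tag{1}$$

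**Learn to Optimize.** Fix $X_{-1}=X_0$ with $F(X_0)>0$, and momentum coefficients $m_t\ge0$. For $t\in[T]$,
$$V_t=X_{t-1}+m_t(X_{t-1}-X_{t-2}),\qquad X_t=V_t-\tfrac1\beta P_t\odot\nabla F(V_t). \tag{2}$$
One NN is shared by all steps and coordinates. On the input $z_{t,i}=(V_{t,i},\nabla F(V_t)_i)$ it returns
$$P_{t,i}=\psi\big(W_L\phi_W(z_{t,i})\big),\qquad \phi_W(z)=\mathrm{ReLU}\big(W_{L-1}\cdots\mathrm{ReLU}(W_1z)\big). \tag{3}$$
The *capped head* is $\psi=2\sigma$, where $\sigma$ is the logistic function. The *affine head* is $\psi(s)=1+s$. The model of [1] has the capped head and $m_t=0$.

Setting all $P_t=\mathbf 1$ gives the *backbone*, whose quantities we mark with a bar. The training loss is $F(W)=F(X_T)$.

### 2.2 Layer-Wise Updates of the NN's Parameters

Training is GD with learning rate $\eta$, and superscripts count its iterations. Gradients come from back-propagation, with any value in $[0,1]$ for $\mathrm{ReLU}'(0)$. As in [1], the inputs $z_{t,i}$ are detached. Theorems 4.3 and 4.4 also hold without detaching.

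For an expansion coefficient $E\ge1$, write
$$W_\ell=EU_\ell\quad(\ell<L),\qquad W_L=E^{1-L}u^\top,\qquad \eta=hE^{2-2L}.$$
We call $u$ the *readout* and $h$ the *effective learning rate*. By homogeneity, $W_L\phi_W=u^\top\phi_U$, and training becomes
$$u^{k+1}=u^k-h\nabla_uF,\qquad U_\ell^{k+1}=U_\ell^k-hE^{-2L}\nabla_{U_\ell}F. \tag{4}$$
Slowing the hidden layers by scaling is an idea from [1, 4, 12].

## 3 L2O Acceleration Framework

This section determines what the capped model cannot do, and then sets the targets for training.

### 3.1 Limitations of the Existing Guarantee

**Proposition 3.1.** *Let $\kappa>2$, $T\ge2$, $L\ge2$ and $m_t=0$. There is a problem (1) with $N=1$, $b=2$ and $d=3$ with the following properties.*

*(i) Every choice of $P_1,\dots,P_T\in(0,2)^3$ gives $F(X_T)\ge\frac12(1-2/\kappa)^{2T}F(X_0)$.*

*(ii) Some initialization with $W_L^0=0$ satisfies all hypotheses of [1, Theorem 4.3] for every sufficiently small $\eta$.*

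That theorem concludes $F(W^k)\to0$, so it is false as stated. Its proof bounds the kernel from below after replacing two factors $\mathcal D(\nabla F(X_{T-1}))$ by a constant, although these factors shrink with $(X_0,Y)$. Part (i) also shows that the capped model without momentum needs order $\kappa\log(1/\epsilon)$ steps to reach relative accuracy $\epsilon$, whatever its NN. The proof is in Appendix A.1.

### 3.2 Aligning L2O to Conjugate Gradient

For wide networks, our target is the minimum of $F$. For narrow networks, it is the best loss of a classical $T$-step method, which we now define.

Let $(\lambda_i,o_i)$ be orthonormal eigenpairs of $MM^\top/\beta$, and let $r_0=MX_0-Y$. The *spectral measure*
$$\mu=\sum_i\frac{\langle o_i,r_0\rangle^2}{\|r_0\|^2}\,\delta_{\lambda_i}$$
is a probability measure on $\mathcal I=[1/\kappa,1]$. With $\|\cdot\|_\mu$ the norm of $L^2(\mu)$, define
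$$F_T^\star=F(X_0)\min\{\|p\|_\mu^2:\ \deg p\le T,\ p(0)=1\}. \tag{5}$$
This is the minimum of $F$ over $X_0+\mathrm{span}\{(M^\top M)^j\nabla F(X_0):0\le j<T\}$, which conjugate gradient attains on the stacked problem. No choice of scalar coefficients in $T$ steps of GD, heavy ball or Nesterov's method does better.

Let $X^*$ minimize $F$, and put $\tau=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. The classical bounds are
$$F_T^\star\le4\tau^{2T}F(X_0),\qquad F_T^\star\le\frac{\beta\|X_0-X^*\|^2}{2(2T+1)^2}. \tag{6}$$
The first uses the Chebyshev polynomial of $\mathcal I$. The second uses the polynomial $p(\lambda)=\sin((2T+1)\arcsin\sqrt\lambda)/((2T+1)\sqrt\lambda)$, for which $\lambda p^2\le(2T+1)^{-2}$.

## 4 Linear Convergence of L2O Training

We treat over-parameterized networks first and networks of width $T$ second. Proofs are in Appendix A, and Section 5 verifies the hypotheses.

### 4.1 Bound the Motion of Hidden Layers

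Let $L\ge3$. Put $\bar g=\nabla F(\bar V_T)$ and $Z=[\bar z_{T,1},\dots,\bar z_{T,n}]$. In Sections 4.1 and 4.2 we assume that $\bar g$ has no zero entry. The map $\phi_U$ acts on matrices column by column.

**Definition 4.1.** An initialization is *isolating*, with gains $a\in(0,\infty)^n$ and radius $\rho\in(0,1]$, if:

- $u^0=0$ and $\phi_{U^0}(Z)=\mathcal D(a)$;
- every entry of $U_2\,\mathrm{ReLU}(U_1\bar z_{t,i})$ is negative for all $t<T$ and $i\in[n]$, whenever $\max_\ell\|U_\ell-U^0_\ell\|\le\rho$.

Such a network starts exactly as the backbone. Define
$$\bar\lambda=1+\max_\ell\|U_\ell^0\|,\qquad B=\bar\lambda^{L-2}\|Z\mathcal D(a)^{-1}\|_F,$$
$$w^k=\mathcal D(a)^{-1}\phi_{U^k}(Z)^\top u^k,\qquad J(w)=F\big(\bar V_T-\tfrac1\beta\psi(a\odot w)\odot\bar g\big).$$
The next lemma reduces training to GD on $J$ with a small relative error.

**Lemma 4.2.** *Take an isolating initialization, $S\ge0$ and $\varepsilon\in(0,1]$, with*
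$$E^{2L}\ge\max\{2BS^2/\rho,\ 10LB^2S^2/\varepsilon\}. \tag{7}$$
*If $h\sum_{k'\le k}\|\nabla J(w^{k'})\|\le S$, then $F(W^{k'})=J(w^{k'})$ for all $k'\le k+1$, and*
$$w^{k+1}=w^k-h\big(\nabla J(w^k)+\xi^k\big),\qquad\|\xi^k\|\le\varepsilon\|\nabla J(w^k)\|. \tag{8}$$

### 4.2 Horizon-Free Rates of Over-Parameterized Math-L2O

With the affine head, the objective need not be quadratic or convex.

**Theorem 4.3.** *Let $F:\mathbb R^n\to\mathbb R$ have a $\beta$-Lipschitz gradient and a finite infimum $F_{\min}$. Assume the Polyak–Łojasiewicz (PL) inequality $\|\nabla F\|^2\ge2\beta_0(F-F_{\min})$, with $\kappa=\beta/\beta_0\ge1$.*

*Use the affine head, an isolating initialization with $a_i=\beta/|\bar g_i|$, and $h=1/\beta$. Let (7) hold with $\varepsilon=\frac12$ and $S=4\kappa\sqrt{(F(W^0)-F_{\min})/\beta}$. Then, for all $k$,*
$$F(W^k)-F_{\min}\le\Big(1-\frac3{4\kappa}\Big)^k\big(F(W^0)-F_{\min}\big).$$

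For the capped head, we return to least squares. Let $\bar r=M\bar V_T-Y$, and let a subscript $j$ select the block of problem $j$. Put
$$C_j=\frac{M_j\mathcal D(\bar g_j)}{\beta\|\bar r_j\|},\qquad\nu=\min_j\lambda_{\min}(C_jC_j^\top).$$
Then $\|C_j\|\le1$ and $0<\nu\le1$.

**Theorem 4.4.** *Suppose that $F(\bar V_T-\frac1\beta p^*\odot\bar g)=0$ for some $p^*\in[\theta,2-\theta]^n$, where $\theta\in(0,1]$. Set*
$$Q=\frac{8d}{\theta}\log\frac4\theta,\qquad c=\frac{\nu}{16Q^3}.$$
*Use the capped head, an isolating initialization with gain $1/\|\bar r_j\|$ on block $j$, and $h=1/Q$. With $r^0=M\bar X_T-Y$, let (7) hold for $S=\|r^0\|/c$ and $\varepsilon=c/\max\{1,2\|a\|_\infty\|r^0\|\}$. Then, for all $k$,*
$$F(W^k)\le(1-c)^{2k}F(W^0).$$

**Remark 1.** For $m_t=0$, Theorem 4.4 uses the architecture, loss and training rule of [1]. The algorithm does not need to know $p^*$. If the hidden layers are frozen, the existence of $p^*$ for some $\theta>0$ is also necessary. Indeed, linear convergence to zero makes the updates summable, and the limiting readout supplies $p^*$.

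### 4.3 Linear Rate of Under-Parameterized Math-L2O

Consider (1) with the affine head, $m_t=0$ and $L\ge2$. We take $\kappa\ge2$, decreasing $\beta_0$ if necessary. Append the one-hot step index $\mathbf e_t\in\mathbb R^T$ to each input $z_{t,i}$, and initialize
$$U_1^0=[\,0\ \ 0\ \ I_T\,],\qquad U_\ell^0=I_T\quad(1<\ell<L),\qquad u_t^0=\frac{t-1}{4T^2}. \tag{9}$$
This initialization does not depend on the data. With these hidden weights, $P_t=\gamma_t\mathbf 1$, where $\gamma_t=1+u_t$. Each $\gamma_t^0$ is within $1/(4T)$ of GD's value $1$. The loss is
$$F(\gamma)=F(X_0)\|p_\gamma\|_\mu^2,\qquad p_\gamma(\lambda)=\prod_{t=1}^T(1-\gamma_t\lambda).$$

We call $\chi$ a *coverage constant* of $\mu$ if
$$\max_{\mathcal I}p^2\le\chi\|p\|_\mu^2\quad\text{for all polynomials with }\deg p\le T. \tag{10}$$
Necessarily $\chi\ge1$. A finite $\chi$ exists exactly when the support of $\mu$ has more than $T$ points. Otherwise, conjugate gradient solves the problem exactly within $T$ steps.

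Define
$$\Gamma=4T^2\sqrt\chi,\qquad R=\min\{\kappa,\Gamma\},\qquad\mathcal S=\{\gamma\in[1,R]^T:\ |\gamma_s-\gamma_t|\ge1/\Gamma\text{ for }s\ne t\}.$$
With $q_t=-\partial p_\gamma/\partial\gamma_t$, the normalized negative gradient and tangent kernel are
$$v_t=\frac{\langle p_\gamma,q_t\rangle_\mu}{\|p_\gamma\|_\mu^2},\qquad K_{st}=\frac{\langle q_s,q_t\rangle_\mu}{\|p_\gamma\|_\mu^2}.$$
Thus $\nabla\log F=-2v$. Both lemmas below rest on the identity
$$v_s-v_t=(\gamma_s-\gamma_t)K_{st}. \tag{11}$$

**Lemma 4.5.** *If $0<h\le1/(4T\Gamma^2)$, the update $\gamma\mapsto\gamma+2hv$ maps $\mathcal S$ into itself.*

**Lemma 4.6.** *Every $\gamma\in\mathcal S$ satisfies*
$$\|v\|^2\ge\frac1{256\,\Gamma^2R^4}\cdot\frac{F(\gamma)-F_T^\star}{F(\gamma)}.$$

The first lemma keeps training away from the singular kernels. The second is a PL inequality on all of $\mathcal S$, however far the steps travel. They give our main result.

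**Theorem 4.7.** *Assume (10), initialize by (9), and put $c=h/(256\,\Gamma^2R^4)$.*

*(i) If the readout is trained by GD on $\log F$ with $0<h\le1/(4T\Gamma^2)$, then, for all $k$,*
$$F(W^k)-F_T^\star\le(1-c)^k\big(F(W^0)-F_T^\star\big).$$

*(ii) If it is trained by GD on $F$ with $0<h\le1/(4T\Gamma^2F(W^0))$, the same bound holds with $cF_T^\star>0$ in place of $c$.*

*(iii) Suppose all layers are trained, in either of these two ways. For every $k_{\max}$ and $\epsilon>0$, and all sufficiently large $E$, the corresponding bound holds up to an additive $\epsilon$ for all $k\le k_{\max}$.*

**Remark 2.** Since $F(W^0)\le F(X_0)$, part (i) and (6) give
$$F(W^k)\le\min\Big\{4\tau^{2T}F(X_0),\ \frac{\beta\|X_0-X^*\|^2}{2(2T+1)^2}\Big\}+(1-c)^kF(X_0). \tag{12}$$
Training therefore turns GD's $O(1/T)$ guarantee into an $O(1/T^2)$ guarantee, without momentum.

The logarithmic loss is taken from [6]. The limit of $p_\gamma$ is the orthogonal polynomial that solves (5). Steinerberger [11] gives a different, electrostatic flow that converges to the zeros of the classical orthogonal families.

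### 4.4 Analysis of Training Time

With the largest allowed $h$, Theorem 4.7(i) reduces the excess loss by a factor $\epsilon$ within
$$\big\lceil 2^{18}\,T^9\chi^2R^4\log(1/\epsilon)\big\rceil$$
iterations. Since $R\le4T^2\sqrt\chi$, this is polynomial in $T$ and $\chi$, with no further dependence on $N$, $d$ or $\kappa$. We have not optimized the exponents.

Theorem 4.3 needs $O(\kappa\log(1/\epsilon))$ iterations. In Theorems 4.3 and 4.4, the scale $E$, and hence the raw learning rate $\eta$, may depend on $T$. This scale does not affect the iteration count.

## 5 Deterministic Initialization

This section constructs isolating initializations and checks the remaining conditions on standard data. Proofs are in Appendix B.

### 5.1 Initialization for Isolation

Call the backbone *separated* if $\bar g$ has no zero entry and $\bar z_{T,i},\bar z_{t,i'}$ are linearly independent whenever $(t,i')\ne(T,i)$. We use the standard memorization device of one narrow ReLU bump per input.

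**Lemma 5.1.** *If the backbone is separated, then every $L\ge3$ and every choice of gains admit an explicit isolating initialization with hidden widths $n+4,n,\dots,n$. It is computed from one run of the backbone.*

**Lemma 5.2.** *Fix $T\ge2$, $b\ge2$, $\beta$, $X_0$ and the $m_t$. The backbone for least squares is separated for Lebesgue-almost all data $(M_j,y_j)_{j\le N}$.*

### 5.2 Verifying Reachability and Coverage

**Corollary 5.3.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $T,b\ge2$ and $d\ge C_0(b+\log(N/\delta))$, where $\delta\in(0,1)$. Let the $M_j$ have independent $\mathcal N(0,1/d)$ entries, let $Y$ be an independent standard Gaussian vector, and take $\beta=1.1$. With probability at least $1-\delta$, Theorem 4.4 applies with $\theta=3/5$ and gives*
$$F(W^k)\le(1-c_0d^{-4})^kF(W^0).$$

**Lemma 5.4.** *(i) A probability measure that dominates $\vartheta>0$ times the uniform distribution on $\mathcal I$ has coverage constant $(T+1)^2/\vartheta$.*

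*(ii) Let $N=1$ and $X_0=0$, and let $M,Y$ have independent standard Gaussian entries. Let $\beta_0,\beta$ be the extreme eigenvalues of $MM^\top$. If $T$ is fixed, $d\to\infty$ and $b/d\to\alpha\in[0.1,1)$, then $5(T+1)^3$ is a coverage constant of $\mu$ with probability tending to one.*

## 6 Inference Guarantees

We now apply the network of Theorem 4.7(i), after $k$ training iterations, to new problems. A problem $f(x)=\frac12\|M'x-y'\|^2$ of any size is *admissible* if $\beta_0I\preceq M'M'^\top\preceq\beta I$. Proofs are in Appendix A.6.

**Corollary 6.1.** *If $k\ge4T/c$, then every admissible problem and every starting point satisfy*
$$f(x_T)\le5\chi\,\tau^{2T}f(x_0).$$

When $5\chi\le\tau^{-T}$, repeating the learned schedule reaches relative accuracy $\epsilon$ in $O(T+\sqrt\kappa\log(1/\epsilon))$ steps. If $\chi$ is polynomial in $T$, a horizon of order $\sqrt\kappa\log\kappa$ meets this condition.

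Next, suppose the training problems are independent draws from a distribution of admissible problems, normalized so that $f(x_0)=\frac12$. Let $\bar\mu$ be their expected spectral measure, with coverage constant $\bar\chi$. Put
$$f_T^\star=\tfrac12\min\{\|p\|_{\bar\mu}^2:\deg p\le T,\ p(0)=1\}.$$
This is the optimal expected loss of $T$-step first-order methods with fixed scalar coefficients [9].

**Corollary 6.2.** *Let $0<\epsilon\le\frac12$ and $N\ge3\bar\chi\epsilon^{-2}\log(2(T+1)/\delta)$. With probability at least $1-\delta$, Theorem 4.7(i) applies with $\chi=2\bar\chi$, and for all $k$ a fresh problem satisfies*
$$\mathbb E f(x_T)\le\frac{1+\epsilon}{1-\epsilon}f_T^\star+(1-c)^k.$$

## 7 Conclusion

The step-size cap of Math-L2O rules out both zero loss and acceleration in general. Over-parameterized training converges at a horizon-free rate when the cap is lifted, and also under the cap on wide Gaussian problems. Given the step index, an uncapped network of width $T$ learns an optimal schedule from a start next to GD, and the acceleration carries over to new problems.

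## A Appendix

### A.1 Proof of Proposition 3.1

For $\epsilon>0$, take
$$M=\begin{pmatrix}1&0&0\\0&\kappa^{-1/2}&0\end{pmatrix},\qquad Y=\epsilon(1,1)^\top,\qquad X_0=\epsilon(0,0,-1)^\top.$$
Then $\beta=1$, $\beta_0=1/\kappa$ and $F(X_0)=\epsilon^2$. The second entry of the final residual is $-\epsilon\prod_t(1-P_{t,2}/\kappa)$. Each factor exceeds $1-2/\kappa>0$, which proves (i).

For (ii), let $W_1^0$ have rows $E(1,0)$, $E(0,-1)$ and $E(-1,0)$. Let $W_\ell^0=I_3$ for $1<\ell<L$, and let $W_L^0=0$. With $\omega=(1-1/\kappa)^{T-1}$, the last hidden layer at step $T$ outputs
$$E\epsilon\begin{pmatrix}1&\sqrt\kappa(1-\omega)&0\\0&\omega/\sqrt\kappa&0\\0&0&1\end{pmatrix}.$$
Its least singular value is $\alpha_0=E\epsilon\alpha_1$, where $\alpha_1>0$ depends only on $T$ and $\kappa$.

In the notation of [1], with its free constants $C_\ell$ set to $1$, the hypotheses are two positive upper bounds on $\eta$ and
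$$\begin{aligned}
\alpha_0&\ge8(1+\beta)\zeta_2,\\
\alpha_0^2&\ge\tfrac{\beta^3}{4\beta_0^2}\delta_4^{-2}\big(\Theta_L^2(\Lambda_T+\delta_2)S_{\bar\lambda,L}S_{\Lambda,T}-\tfrac12\Theta_{L-1}^2\Lambda_TS_{\Lambda,T-1}\big),\\
\alpha_0^2&\ge\max_\ell\tfrac{\Theta_L}{\bar\lambda_\ell}\tfrac{\beta^{5/2}}{8\beta_0^2}\delta_4^{-2}\zeta_1S_{\Lambda,T},\\
\alpha_0^3&\ge\tfrac{(1+\beta)\beta^{5/2}}{2\beta_0^2}\delta_4^{-2}\Theta_L\Theta_{L-1}\zeta_1\zeta_2S_{\bar\lambda,L}S_{\Lambda,T}.
\end{aligned}$$
Only the following features of these quantities matter.

- The numbers $\bar\lambda_\ell$, $\Theta_\ell$ and $S_{\bar\lambda,L}$ depend only on the initial weights.
- The numbers $\zeta_1,\zeta_2$ do not depend on the weights and are proportional to $\epsilon$.
- For fixed weights and $\epsilon\to0$, we have $\Lambda_t,S_{\Lambda,t},\delta_2=O(\epsilon^2)$ and $\delta_4\to\frac14$.

Fix $E$ large enough for the first inequality, which then holds for every $\epsilon$. The other left sides are positive multiples of $\epsilon^2,\epsilon^2,\epsilon^3$. Their right sides are $O(\epsilon^4),O(\epsilon^3),O(\epsilon^4)$, respectively. All four inequalities therefore hold for small $\epsilon$. ∎

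### A.2 Proof of Lemma 4.2

**Step 1: Only the last step contributes.** Suppose $\max_\ell\|U_\ell-U_\ell^0\|\le\rho$. By induction on $t<T$, the inputs are $\bar z_{t,i}$, the second layer outputs zero, and $P_t=\mathbf 1$.

For these steps, back-propagation gives $\partial P_t/\partial W_\ell=0$. When $\ell\le2$, the derivative passes through an inactive ReLU. When $\ell\ge3$, the input to layer $\ell$ is zero. Hence only step $T$ contributes to the gradient, with or without detaching.

Put $H(U)=\phi_U(Z\mathcal D(a)^{-1})$. Then $H(U^0)=I$, $w=H^\top u$ and $F(W)=J(w)$. The derivative of $u^\top\phi_U(z)$ in $U_\ell$ has norm at most $\bar\lambda^{L-2}\|u\|\|z\|$. Summing over coordinates and using Cauchy–Schwarz gives
$$\nabla_uF=H\nabla J,\qquad\|\nabla_{U_\ell}F\|\le B\|u\|\|\nabla J\|. \tag{13}$$
For $U,U'$ in this neighborhood, changing one layer at a time gives
$$\|H(U)-H(U')\|\le B\sum_\ell\|U_\ell-U'_\ell\|. \tag{14}$$

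**Step 2: The weights stay bounded.** Let $\rho'=2BS^2E^{-2L}$. By (7), $\rho'\le\rho$ and $LB\rho'\le\varepsilon/5$. We claim that, for $k'\le k+1$,
$$\|u^{k'}\|\le2S,\qquad\|U_\ell^{k'}-U_\ell^0\|\le\rho'.$$
Suppose this holds at all earlier iterations. There, (14) gives $\|H-I\|\le\varepsilon/5$, so $\|H\|\le2$. Summing (4) with (13) yields $\|u^{k'}\|\le2S$ and $\|U_\ell^{k'}-U_\ell^0\|\le E^{-2L}B\cdot2S\cdot S=\rho'$. The claim follows.

**Step 3: The update of $w$.** With $H^k=H(U^k)$,
$$w^{k+1}-w^k=-h(H^k)^\top H^k\nabla J(w^k)+(H^{k+1}-H^k)^\top u^{k+1}.$$
Here $\|(H^k)^\top H^k-I\|\le3\varepsilon/5$. By (4), (13) and (14), the last term has norm at most
$$4LB^2S^2E^{-2L}\,h\|\nabla J(w^k)\|\le\tfrac{2\varepsilon}5h\|\nabla J(w^k)\|.$$
This proves (8). ∎

### A.3 Proof of Theorem 4.3

The choice of gains gives $J(w)=F(\bar X_T-\mathrm{sign}(\bar g)\odot w)$. So $J$ has the same infimum, smoothness constant and PL constant as $F$.

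Let $\Delta_k=J(w^k)-F_{\min}$, and assume $\Delta_{k'}\le(1-\frac3{4\kappa})^{k'}\Delta_0$ for $k'\le k$. Smoothness implies $\|\nabla J\|^2\le2\beta(J-F_{\min})$. Therefore
$$h\sum_{k'\le k}\|\nabla J(w^{k'})\|\le\sqrt{2\Delta_0/\beta}\sum_{k'\ge0}\Big(1-\frac3{8\kappa}\Big)^{k'}=\frac{8\kappa}3\sqrt{2\Delta_0/\beta}\le S.$$
Lemma 4.2 applies. Writing $g=\nabla J(w^k)$, we obtain
$$\Delta_{k+1}\le\Delta_k-\frac{\langle g,g+\xi^k\rangle}\beta+\frac{\|g+\xi^k\|^2}{2\beta}=\Delta_k-\frac{\|g\|^2-\|\xi^k\|^2}{2\beta}\le\Delta_k-\frac{3\|g\|^2}{8\beta}.$$
The PL inequality gives $\Delta_{k+1}\le(1-\frac3{4\kappa})\Delta_k$, which completes the induction. ∎

### A.4 Proof of Theorem 4.4

We must keep the sigmoid from saturating. We use a Bregman-type potential, as in the mirror descent view of reparameterized GD [13]. Subscripts $j$ denote blocks, and subscripts $i$ denote coordinates.

**Step 1: Residuals.** Let $s=a\odot w$, let $r=MX_T-Y$, and let $C$ be block diagonal with blocks $C_j$. By the definition of $p^*$,
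$$\hat r_j:=\frac{r_j}{\|\bar r_j\|}=-C_j(\psi(s_j)-p_j^*),\qquad\nabla J=-\psi'(s)\odot C^\top r.$$
We have $\frac12e^{-|x|}\le\psi'(x)\le\frac12$, so $\|\nabla J\|\le\|r\|/2$. Moreover,
$$r_j=\big(I-\beta^{-1}M_j\mathcal D(\psi(s_j))M_j^\top\big)\bar r_j.$$
This matrix is symmetric with spectrum in $[-1,1]$, so $\|\hat r_j\|\le1$.

**Step 2: The potential.** Put $\pi_i=p_i^*/2$ and
$$\varphi_i(x)=(1-\pi_i)e^x+\pi_ie^{-x}+(1-2\pi_i)x+\log(4/\theta)-1.$$
Direct calculation gives
$$\varphi_i'\psi'=\psi-p_i^*,\qquad|\varphi_i'(x)|\le2e^{|x|},\qquad\varphi_i''(x)\le e^{|x|},\qquad\varphi_i(0)=\log(4/\theta).$$
Both $\pi_i$ and $1-\pi_i$ are at least $\theta/2$, and $|x|\le\frac\theta4e^{|x|}+\log(4/\theta)-1$. Hence $\varphi_i(x)\ge\frac\theta4e^{|x|}$.

Let $\Psi_j$ be the sum of $\varphi_i(s_i)$ over block $j$. Then
$$\Psi_j\le2d\log(4/\theta)\quad\Longrightarrow\quad e^{|s_i|}\le Q\ \text{ throughout block }j. \tag{15}$$

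**Step 3: Induction.** Put $\zeta^k=\|a\|_\infty\|\xi^k\|$. Assume that
$$\|r^{k'}\|\le(1-c)^{k'}\|r^0\|\quad(k'\le k),\qquad\Psi_j^k\le d\log(4/\theta)+3\sqrt d\sum_{k'<k}\zeta^{k'}\quad(j\le N).$$
Both statements hold at $k=0$. The first gives $h\sum_{k'\le k}\|\nabla J(w^{k'})\|\le S$, so Lemma 4.2 applies through iteration $k$. It also gives
$$\sum_{k'\le k}\zeta^{k'}\le\frac{\|a\|_\infty\varepsilon\|r^0\|}{2c}\le\frac14.$$
Thus (15) applies at iteration $k$.

By (8),
$$s_j^{k+1}-s_j^k=h\big(\psi'(s_j^k)\odot C_j^\top\hat r_j^k-\xi_j^k/\|\bar r_j\|\big).$$
This vector has norm at most $h(\|\hat r_j^k\|/2+\zeta^k)\le\frac12$. So $e^{|s_i|}\le2Q$ on the segment from $s^k$ to $s^{k+1}$. Taylor's theorem, the identity for $\varphi_i'\psi'$ and $hQ=1$ give
$$\Psi_j^{k+1}-\Psi_j^k\le-h\|\hat r_j^k\|^2+2\sqrt d\,\zeta^k+h\big(\tfrac12\|\hat r_j^k\|^2+2(\zeta^k)^2\big)\le3\sqrt d\,\zeta^k.$$
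This is the second statement at $k+1$.

For the first, apply the mean value theorem in each coordinate. For some $\tilde s_i$ between $s_i^k$ and $s_i^{k+1}$,
$$r^{k+1}=\big(I-hC\mathcal D(\psi'(\tilde s)\odot\psi'(s^k))C^\top\big)r^k+hC\mathcal D(\psi'(\tilde s))\xi^k.$$
The entries of $\psi'(\tilde s)\odot\psi'(s^k)$ lie in $[1/(8Q^2),1/4]$, and $\nu I\preceq CC^\top\preceq I$. Since $\varepsilon\le c$,
$$\|r^{k+1}\|\le\Big(1-\frac\nu{8Q^3}+\frac{h\varepsilon}4\Big)\|r^k\|\le(1-c)\|r^k\|.$$
This completes the induction, and $F(W^k)=\frac12\|r^k\|^2$. ∎

### A.5 Proof of Theorem 4.7

#### A.5.1 Tools

Markov's inequality [14] states that $\max_{\mathcal I}|g'|\le\frac{2T^2}{|\mathcal I|}\max_{\mathcal I}|g|$ when $\deg g\le T$. Here $|\mathcal I|\ge\frac12$.

Let $\deg f\le T-1$ and $x\in\mathcal I$, and put $g=(\lambda-x)f$. By the mean value theorem, $\max_{\mathcal I}|f|\le\max_{\mathcal I}|g'|\le4T^2\max_{\mathcal I}|g|$. The bound between the outer terms extends to $x\notin\mathcal I$, because moving $x$ to the nearest endpoint decreases $|\lambda-x|$ on $\mathcal I$. Together with (10), this gives
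$$\|f\|_\mu\le\Gamma\|(\lambda-x)f\|_\mu\qquad(x\in\mathbb R).$$
Taking $x=1/y$ and $x=0$, and using $1/\kappa\le\lambda\le1$, we obtain
$$\|\lambda f\|_\mu\le\Gamma\|(1-y\lambda)f\|_\mu\quad(y\ge1),\qquad\|f\|_\mu\le R\|\lambda f\|_\mu. \tag{16}$$

Let $\gamma\in[1,R]^T$ and $f_t=\prod_{s\ne t}(1-\gamma_s\lambda)$. Then $q_t=\lambda f_t$ and $p_\gamma=f_t-\gamma_tq_t$. Since $\langle f_t,q_t\rangle_\mu\ge0$,
$$\|p_\gamma\|_\mu^2\le\|f_t\|_\mu^2+\gamma_t^2\|q_t\|_\mu^2\le2R^2\|q_t\|_\mu^2.$$
Combining this with the first bound in (16) gives
$$\frac1{2R^2}\le K_{tt}\le\Gamma^2. \tag{17}$$

For $s\ne t$, let $f_{st}=\prod_{j\ne s,t}(1-\gamma_j\lambda)$. Then
$$q_s-q_t=(\gamma_s-\gamma_t)\lambda^2f_{st},\qquad q_sq_t=p_\gamma\lambda^2f_{st}. \tag{18}$$
Taking the inner product of the first identity with $p_\gamma$ and using the second proves (11).

#### A.5.2 Proof of Lemma 4.5

Write $\gamma^+=\gamma+2hv$. We have
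$$v_t=K_{tt}(\hat\gamma_t-\gamma_t),\qquad\hat\gamma_t=\frac{\langle f_t,\lambda f_t\rangle_\mu}{\|\lambda f_t\|_\mu^2}.$$
The inequality $\lambda\ge\lambda^2$ gives $\hat\gamma_t\ge1$. Cauchy–Schwarz and (16) give $\hat\gamma_t\le R$. Since $2hK_{tt}\le\frac12$, the number $\gamma_t^+$ is a convex combination of $\gamma_t$ and $\hat\gamma_t$. It therefore lies in $[1,R]$.

By (11), (17) and Cauchy–Schwarz,
$$\gamma_s^+-\gamma_t^+=(1+2hK_{st})(\gamma_s-\gamma_t),\qquad|2hK_{st}|\le\tfrac12.$$
So a gap of at least $2/\Gamma$ remains at least $1/\Gamma$.

For a smaller gap, put $y=(\gamma_s+\gamma_t)/2$, $\delta=|\gamma_s-\gamma_t|/2<1/\Gamma$ and $f=\lambda f_{st}$. Then $\deg f\le T-1$, and (16) gives
$$\langle q_s,q_t\rangle_\mu=\|(1-y\lambda)f\|_\mu^2-\delta^2\|\lambda f\|_\mu^2\ge0.$$
Thus $K_{st}\ge0$, and this gap does not shrink. ∎

#### A.5.3 Proof of Lemma 4.6

If $\|v\|\ge1/(16\Gamma R^2)$, the claim follows from $(F-F_T^\star)/F\le1$. Assume that $\|v\|$ is smaller, and let $O$ be the off-diagonal part of $K$.

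The gaps in $\mathcal S$ give $\sum_{t\ne s}(\gamma_s-\gamma_t)^{-2}\le\pi^2\Gamma^2/3$ for each $s$. By (11),
$$\|O\|_F^2=\sum_{s\ne t}\frac{(v_s-v_t)^2}{(\gamma_s-\gamma_t)^2}\le4\sum_sv_s^2\sum_{t\ne s}\frac1{(\gamma_s-\gamma_t)^2}\le16\Gamma^2\|v\|^2.$$
Hence $\|O\|\le1/(4R^2)$, and (17) yields $K\succeq I/(4R^2)$.

In particular, $q_1,\dots,q_T$ form a basis of $\mathcal V=\{q:\deg q\le T,\ q(0)=0\}$. The feasible set in (5) is $p_\gamma+\mathcal V$. So $(F-F_T^\star)/F(X_0)$ is the squared norm of the orthogonal projection of $p_\gamma$ onto $\mathcal V$. It follows that
$$\frac{F-F_T^\star}F=v^\top K^{-1}v\le4R^2\|v\|^2\le256\,\Gamma^2R^4\|v\|^2.\qquad∎$$

#### A.5.4 Linear Convergence

**Part (i).** Since $\Gamma\ge4T^2$ and $R\ge2$, we have $\gamma^0\in\mathcal S$. By Lemma 4.5, all iterates lie in $\mathcal S$.

The polynomial $p_\gamma$ is affine in each $\gamma_t$, and $\partial_s\partial_tp_\gamma=\lambda^2f_{st}$ for $s\ne t$. By (17) and (18), throughout the convex set $[1,R]^T$,
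$$\nabla^2\log F\preceq\frac{\nabla^2F}F=4K-2\,\mathrm{diag}(K)\preceq4T\Gamma^2I.$$
The descent lemma gives $\log F(\gamma^+)\le\log F(\gamma)-2h\|v\|^2$.

Cauchy–Schwarz gives $v_t^2\le K_{tt}$, so $2h\|v\|^2\le\frac12$. Since $e^{-x}\le1-x/2$ on $[0,1]$, Lemma 4.6 yields
$$F(\gamma^+)\le F(\gamma)-h\|v\|^2F(\gamma)\le F(\gamma)-\frac h{256\,\Gamma^2R^4}\big(F(\gamma)-F_T^\star\big). \tag{19}$$
Iterating proves (i).

**Part (ii).** A step on $F$ with rate $h$ is a step on $\log F$ with rate $hF(\gamma)$. By induction using (19), this rate stays in $[hF_T^\star,hF(\gamma^0)]$. It is therefore admissible, and (19) gives the claim.

**Part (iii).** The gradients in (4), as functions of $(U,u)$, do not depend on $E$. With detached inputs, $\nabla_uF$ contains no ReLU derivative and is continuous, while $\nabla_{U_\ell}F$ is locally bounded. The same holds for $\log F$ near each iterate of part (i), where $F\ge F_T^\star>0$.

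By induction on $k$, the iterate $(U^k,u^k)$ tends to $(U^0,\gamma^k-\mathbf 1)$ as $E\to\infty$, where $\gamma^k$ is the readout-only iterate. Continuity of the loss finishes the proof. ∎

### A.6 Proofs of the Inference Guarantees

**Proof of Corollary 6.1.** The new residual is $p_\gamma(M'M'^\top/\beta)(M'x_0-y')$. By (10) and (12),
$$f(x_T)\le\max_{\mathcal I}p_\gamma^2\cdot f(x_0)\le\chi\big(4\tau^{2T}+(1-c)^k\big)f(x_0).$$
Since $\kappa\ge2$, we have $\tau>e^{-2}$. Hence $(1-c)^k\le e^{-4T}\le\tau^{2T}$. ∎

**Proof of Corollary 6.2.** We use the sampling argument of [15]. Let $\Phi$ be the vector of orthonormal polynomials of $\bar\mu$ of degrees $0,\dots,T$. The coverage inequality is equivalent to $\|\Phi\|^2\le\bar\chi$ on $\mathcal I$.

Let $\mu_j$ be the spectral measure of problem $j$, so that $\mu=\frac1N\sum_j\mu_j$. The matrices $A_j=\int\Phi\Phi^\top d\mu_j$ are independent and positive semidefinite, with mean $I$ and norm at most $\bar\chi$. For such matrices, the matrix Chernoff inequality [16] states that
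$$\Pr\Big(\big\|\tfrac1N\textstyle\sum_jA_j-I\big\|>\epsilon\Big)\le2(T+1)e^{-N\epsilon^2/(3\bar\chi)}.$$
The right side is at most $\delta$. Outside this event, every $p$ of degree at most $T$ satisfies
$$(1-\epsilon)\|p\|_{\bar\mu}^2\le\|p\|_\mu^2\le(1+\epsilon)\|p\|_{\bar\mu}^2.$$
So $2\bar\chi$ is a coverage constant of $\mu$, and $F_T^\star/F(X_0)\le2(1+\epsilon)f_T^\star$. Theorem 4.7(i) now gives
$$\mathbb Ef(x_T)=\tfrac12\|p_\gamma\|_{\bar\mu}^2\le\frac{2(1+\epsilon)f_T^\star+(1-c)^k}{2(1-\epsilon)}.$$
The claim follows from $\epsilon\le\frac12$. ∎

## B Details for Initialization

### B.1 Proof of Lemma 5.1

Let $\hat z_i=\bar z_{T,i}/\|\bar z_{T,i}\|$, and let $\hat z_i^\perp$ be a unit normal to it. By separation,
$$\omega=\min_i\ \min_{(t,i')\ne(T,i)}\frac{|\langle\hat z_i^\perp,\bar z_{t,i'}\rangle|}{\|\bar z_{t,i'}\|}>0.$$
Give $U_1^0$ the rows $\pm(1,0)$, $\pm(0,1)$ and $\hat z_1^\perp,\dots,\hat z_n^\perp$.

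Every linear function of $z$ is a linear combination of the first four outputs, and $|x|=2\,\mathrm{ReLU}(x)-x$. We can therefore choose $U_2^0$ so that its $i$-th pre-activation is
$$\frac{a_i}{\|\bar z_{T,i}\|}\Big(\langle\hat z_i,z\rangle-\frac2\omega|\langle\hat z_i^\perp,z\rangle|\Big).$$
This equals $a_i$ at $z=\bar z_{T,i}$. At every other backbone input, it is at most $-a_i\|z\|/\|\bar z_{T,i}\|$. Taking $U_\ell^0=I_n$ for $2<\ell<L$ gives $\phi_{U^0}(Z)=\mathcal D(a)$. Set $u^0=0$.

Perturbing each weight matrix by at most $\rho\le1$ changes a second-layer pre-activation by at most $2\bar\lambda\rho\|z\|$. Hence
$$\rho=\min\Big\{1,\ \min_i\frac{a_i}{4\bar\lambda\|\bar z_{T,i}\|}\Big\}$$
is a valid radius. ∎

### B.2 Proof of Lemma 5.2

The entries $\bar g_i$ and the determinants $\det[\bar z_{T,i},\bar z_{t,i'}]$ are polynomials in the data. It suffices to show that none vanishes identically. The inputs are linear in $(X_0,Y)$, so setting $X_0=0$ extracts the part of degree one, respectively two, in $Y$. We may thus assume $X_0=0$.

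Take $Y=\mathbf 1$, and put one nonzero entry $\sqrt{\beta\lambda}$ in column $i$ of $M$. If $i'\ne i$, put one nonzero entry $\sqrt{\beta\lambda'}$ in column $i'$, in a different row. This is possible because $b\ge2$. Set all other entries to zero.

The coordinates decouple, and (2) gives
$$\bar z_{t,i}=(\beta\lambda)^{-1/2}\big(1-\pi_t(\lambda),\ -\beta\lambda\pi_t(\lambda)\big),$$
where $\pi_1=1$ and $\pi_t$ is a polynomial of degree exactly $t-1$. In particular, $\bar g_i\not\equiv0$. Up to a nonzero factor, the determinant is
$$(1-\pi_T(\lambda))\lambda'\pi_t(\lambda')-(1-\pi_t(\lambda'))\lambda\pi_T(\lambda).$$

- If $i'=i$, then $\lambda'=\lambda$ and $t<T$, and this equals $\lambda(\pi_t-\pi_T)\not\equiv0$.
- If $i'\ne i$ and $t=1$, it equals $(1-\pi_T(\lambda))\lambda'\not\equiv0$.
- If $i'\ne i$ and $t\ge2$, its two terms have degrees $T-1$ and $T$ in $\lambda$, so they do not cancel. ∎

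### B.3 Proof of Corollary 5.3

We use two standard estimates from [17].

- The singular values of $M_j$ are within $\sqrt{b/d}+x$ of $1$, with probability at least $1-2e^{-c'dx^2}$ for an absolute $c'>0$.
- By Bernstein's inequality, an average of $d$ independent variables of bounded sub-exponential norm deviates from its mean by a fixed constant with probability $e^{-\Omega(d)}$.

For unit vectors $x,x'\in\mathbb R^b$, put $A_j(x,x')=\|M_j^\top x\odot M_j^\top x'\|_1$. With $\varrho=\langle x,x'\rangle$, this is an average of $d$ independent copies of
$$\big|\tfrac{1+\varrho}2G_1^2-\tfrac{1-\varrho}2G_2^2\big|,$$
where $G_1,G_2$ are independent standard normals. The mean is even and convex in $\varrho$. It is therefore at least its value $2/\pi>0.63$ at $\varrho=0$.

Take a $0.01$-net of the unit sphere with at most $201^b$ points. For large $C_0$, a union bound shows that, with probability at least $1-\delta$, every $j$ satisfies
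$$0.9I\preceq M_jM_j^\top\preceq1.1I,\qquad A_j\ge0.6\ \text{ on all pairs of net points}.$$
On this event, $A_j$ is $1.1$-Lipschitz in each argument, so $A_j\ge\frac12$ everywhere. Taking $x'=\bar r_j/\|\bar r_j\|$ gives $\|C_j^\top x\|_1\ge5/11$ for every unit $x$.

This has two consequences. First, $\nu\ge25/(121d)$. Second, the convex set $C_j[-1,1]^d$, whose support function is $\|C_j^\top x\|_1$, contains the ball of radius $5/11$.

The last backbone step gives $\|r_j^0\|\le\frac2{11}\|\bar r_j\|$. Hence $r_j^0/\|\bar r_j\|=C_j(p_j^*-\mathbf 1)$ for some $p_j^*$ with $\|p_j^*-\mathbf 1\|_\infty\le2/5$. This $p^*$ gives zero loss, so $\theta=3/5$ is valid and $c=\Omega(d^{-4})$. Lemmas 5.1 and 5.2 supply the initialization almost surely. ∎

### B.4 Proof of Lemma 5.4

The least coverage constant of a measure is the maximum over $\mathcal I$ of the sum of squares of its first $T+1$ orthonormal polynomials. For the uniform distribution, Legendre polynomials give $\sum_{j=0}^T(2j+1)=(T+1)^2$. Domination then proves (i).

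For (ii), the spectrum of $MM^\top/d$ converges to the Marchenko–Pastur law, and its extreme points converge to $\lambda_\pm=(1\pm\sqrt\alpha)^2$ [18]. The weights of $\mu$ are normalized squares of independent Gaussians, independent of the eigenvalues. So, after rescaling, the moments of $\mu$ converge in probability to those of the same law.

Its density is $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi\alpha x)$. Since $x\le4$, it dominates one quarter of the semicircle law on $[\lambda_-,\lambda_+]$. The orthonormal polynomials of the semicircle law are Chebyshev polynomials of the second kind, and the one of degree $j$ is bounded by $j+1$.

The limiting coverage constant is therefore at most $4(T+1)^3$. The least coverage constant is continuous in the endpoints and the first $2T$ moments at this limit, which proves (ii). ∎

## C Discussion

**Scope of the over-parameterized results.** Theorems 4.3 and 4.4 concern interpolation of the training set, as the theorem of [1] does. Their initialization depends on the data, may have large weights, and lets training change only the last step. They make no claim about new problems or randomly initialized hidden layers. The momentum coefficients are prescribed.

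**Scope of the accelerated result.** Theorem 4.7 changes the model of [1] by lifting the cap and adding the step index. Proposition 3.1 shows that the first change is necessary without momentum. We do not know whether the second is. The limit $F_T^\star$ is optimal over the readout, but a general coordinate-wise network may achieve less. When all layers are trained, the guarantee covers any prescribed finite number of iterations, without an explicit bound on $E$.

**Arithmetic.** All results assume exact arithmetic, and we report no experiments.
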